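\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\E}{\mathbb E}

\title{What Do Skip Connections Add?\\ A Min-Cut Formula for Network Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of a neural architecture is the logarithm of the number of functions it can compute. Baldi and Vershynin determined it, up to an absolute constant, for threshold networks whose layers form a chain. Their formula does not cover skip connections. This paper determines the capacity when $L$ layers are wired along a directed acyclic graph, with trainable and identity connections and with $q$-level activations. Up to an absolute constant, it equals $\log q\cdot\sum_v n_vm_v\mu_v$. Here $n_v$ is the width of layer $v$, $m_v$ is its trainable fan-in, and $\mu_v$ is the minimum cut between the input and the layers that $v$ reads. We prove this for every wiring once the widths exceed $L^{O(\log\log L)}$, under a logarithmic width condition of the kind already used for chains. For wirings with bounded merges, including those of ResNet, DenseNet and U-Net, logarithmic widths suffice. The same formula gives the optimal online mistake bound and the sample complexity of pure private learning. It also shows that identity connections, although they have no parameters, can multiply the capacity by a factor proportional to the depth.
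\end{abstract}

\section{Introduction}

A basic way to compare two neural architectures is to count the functions that each can compute. The binary logarithm of this count is called the capacity. For a chain of fully connected threshold layers of widths $n_1,\ldots,n_L$, Baldi and Vershynin \cite{BV} proved that, under a mild condition on the widths, the capacity is
\begin{equation}\label{eq:chain}
\Theta\Big(\sum_{i=1}^{L-1}\min(n_1,\ldots,n_i)\,n_in_{i+1}\Big),
\end{equation}
with constants that do not depend on the depth. Each weight is thus worth as many bits as there are neurons in the narrowest layer before it.

Most architectures in use are not chains. ResNet \cite{ResNet}, ResNeXt \cite{ResNeXt}, DenseNet \cite{DenseNet} and U-Net \cite{UNet} all let information bypass layers. To our knowledge, no counterpart of eq.~(\ref{eq:chain}) was known for general wirings. An upper bound is easy to obtain by replacing the narrowest layer with a minimum cut. The difficulty is the lower bound. One setting of the weights must deliver to \emph{every} layer an amount of information comparable to its own minimum cut. Different layers need conflicting routes, and copying values forward can lose an unbounded factor. Network coding resolves such conflicts by adding symbols in a finite field, but a neuron cannot even compute the parity of two bits.

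In this paper, we show that neurons nevertheless attain all the minimum cuts, up to a constant factor. We give two constructions. The first superimposes all the routes in the same weight matrices and uses induced matchings to keep them from interfering. It works for every wiring of sufficiently wide layers. The second uses random weights. It needs only logarithmic widths, at any depth, when few layers merge at a time. Both apply to threshold units and to ReLU units with finitely many output levels. The result can be summarised as follows.
\begin{quotation}
{\it Each weight is worth as many bits as can cross the minimum cut between the input and the layers read by its neuron.}
\end{quotation}

Our lower bounds hold for the optimal mistake bound in online learning, which never exceeds the capacity. The formula therefore also determines how hard these architectures are to learn online or privately.

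Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} recalls the tools we use. Section~\ref{sec:frame} defines the architectures. Section~\ref{sec:main} states the formula and its consequences. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} lists what remains open.

\section{Related Works}\label{sec:related}

Muroga \cite{Muroga} shows that one threshold unit with $n$ Boolean inputs has capacity of order $n^2$, and Zuev \cite{Zuev} finds the leading constant. Maass and Tur\'an \cite{MT} prove that its mistake bound also has order $n^2$. Our use of a neuron as a comparator, with an adversary who runs a binary search, is in the spirit of these lower bounds.

Baldi and Vershynin \cite[Theorem 3.1]{BV} prove eq.~(\ref{eq:chain}) under the assumption $n_i>18\log_2(Ln_j)$ for all $i<j$. This is the closest earlier result. We use their idea of multiplexing, in which a few input bits select the neuron that is read out. Theorems~\ref{thm:upper} and~\ref{thm:narrow} contain their formula, up to the constant in the width condition.

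Cover \cite{Cover} counts the functions of one threshold unit on a finite set, and Baum and Haussler \cite{BH} multiply such counts along a network. He et al.\ \cite{HLT} multiply conditional covering numbers along a network with residual connections, where an identity connection contributes a factor of one. Our upper bound applies the same conditioning to exact counts.

Vershynin \cite{V} studies memory capacity, which is the number of examples that a chain can memorise. Daniely et al.\ \cite{DMM} study mistake bounds for sign networks on real inputs under margin assumptions. These works concern different quantities or models from ours.

Ahlswede et al.\ \cite{ACLY} prove that coding attains the minimum cut for many receivers at once, when nodes may compute arbitrary functions. Our random construction follows their argument, and that of Avestimehr et al.\ \cite{ADT}, in tracking which nodes distinguish two inputs. It also relies on the expansion of distances by random layers of large gain, a phenomenon described by Poole et al.\ \cite{Poole}.

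Graphs made of large induced matchings go back to Ruzsa and Szemer\'edi \cite{RS}. We use a construction of Fischer et al.\ \cite{FLN} (see also \cite{GKK}) and a sphere construction in the style of Behrend \cite{Behrend} (see also \cite{DGY}). Birk et al.\ \cite{BLM} and Alon et al.\ \cite{AMS} apply induced matchings to shared communication channels, and interference alignment \cite{CJ} is a related idea.

\section{Preliminary}\label{sec:prelim}

Logarithms are binary. The letters $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. We do not optimise constants.

The \emph{capacity} of a finite class $\mathcal H$ of functions is $\Capa(\mathcal H)=\log|\mathcal H|$. In online learning, a learner repeatedly receives an input, predicts its label, and then sees the label. The \emph{mistake bound} $\Mis(\mathcal H)$ is the least worst-case number of mistakes of a deterministic learner on sequences consistent with some member of $\mathcal H$. For binary labels it is the Littlestone dimension.

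\begin{lemma}[Halving; see \cite{Littlestone}]\label{lem:halving}
$\Mis(\mathcal H)\le\Capa(\mathcal H)$.
\end{lemma}

This holds for any label set. If the learner predicts the most common label among the consistent functions, each mistake removes at least half of them.

\begin{lemma}[Hyperplane arrangements; see \cite{Cover,BV}]\label{lem:cells}
Given $K$ closed half-spaces in $\mathbb R^D$, the points of $\mathbb R^D$ have at most $\sum_{i\le D}\binom Ki\le(K+1)^D$ different membership patterns.
\end{lemma}

We also use the max-flow min-cut theorem with vertex capacities, and the fact that integer capacities admit an integral maximum flow.

\section{Layer-Graph Framework}\label{sec:frame}

An \emph{architecture} is a directed acyclic graph with $L\ge2$ vertices, none of them isolated. The vertices are called \emph{layers}, and layer $v$ has $n_v\ge1$ neurons. The sources are the \emph{input layers}, the sinks are the \emph{output layers}, and the others are \emph{hidden}.

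Each edge is either \emph{dense} or an \emph{identity edge}. An identity edge joins two layers of equal width. Every non-input layer has at least one incoming dense edge and at most one incoming identity edge. Every non-output layer has at least one outgoing dense edge. These conditions are automatic when all edges are dense. We write $P(v)$ for the set of dense parents of $v$, and $\iota(v)$ for its identity parent. The \emph{fan-in} of $v$ is
\[
m_v=\sum_{u\in P(v)}n_u .
\]

Fix an integer $q\ge2$. The activation is the $q$-level ReLU
\[
\sigma_q(t)=\min\{q-1,\max\{0,\lfloor t\rfloor\}\},
\]
so $\sigma_2$ is a threshold unit. Input neurons take values in $\{0,\ldots,q-1\}$. A hidden layer computes
\[
h_v=\sigma_q\Big(\sum_{u\in P(v)}A_{uv}h_u+h_{\iota(v)}+b_v\Big),
\]
where the term $h_{\iota(v)}$ is absent if $v$ has no identity parent. Output layers do the same with $\sigma_2$. The matrices $A_{uv}$ and the biases $b_v$ are arbitrary real parameters. We write $\Capa$ and $\Mis$ for the capacity and the mistake bound of the resulting class of input-output maps.

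A \emph{cut for $v$} is a set of layers that meets every directed path from an input layer to a layer of $P(v)$. Paths may use both kinds of edges and may have length zero. A cut may contain input layers and layers of $P(v)$. Define
\begin{equation}\label{eq:phi}
\mu_v=\min_{Z\text{ a cut for }v}\ \sum_{u\in Z}n_u ,
\qquad
\Phi=\log q\sum_{v\text{ non-input}}n_vm_v\mu_v .
\end{equation}
Each $\mu_v$ is found by one maximum flow computation. A minimum cut for $v$ is nonempty and contains only ancestors of $v$, so it contains no output layer.

Let $n_v^*$ be the largest width among $v$ and its descendants. Our lower bounds assume
\begin{equation}\label{eq:width}
n_v\ge40\log(Ln_v^*)\qquad\text{for every non-output layer }v,
\end{equation}
which is the analogue of the condition in \cite{BV}.

A layer $u$ \emph{dominates} $v$ if every path from an input layer to $v$ passes through $u$. An identity edge $u\to v$ is \emph{residual} if $u$ dominates $v$, as it does in a residual block. The \emph{merge number} $k$ is the largest in-degree of a hidden layer that is dominated by none of its parents. If there is no such layer, we set $k=1$.

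The wirings of chains, ResNet, ResNeXt, DenseNet and U-Net have $k=1$. A locally connected network without weight sharing also fits the framework: each position of a feature map is a layer, whose width is the number of channels. With $3\times3$ windows, it has $k\le9$.

\section{Capacity Formula}\label{sec:main}

We first bound the capacity of general architectures from both sides. We then evaluate the formula for ResNet and DenseNet and derive learning bounds.

\subsection{Capacity Bounds for General Architectures}

\begin{theorem}[Upper Bound]\label{thm:upper}
Every architecture satisfies
\[
\Mis\le\Capa\le\log q\sum_{v\text{ non-input}}n_v(m_v+1)(\mu_v+2)\le6\Phi .
\]
\end{theorem}

\begin{theorem}[Lower Bound for Arbitrary Wirings]\label{thm:wide}
There are functions $w_1(L)=L^{O(\log\log L)}$ and $w_2(L)=L^{3+o(1)}$ such that the following holds for every $q\ge2$ and every architecture satisfying eq.~(\ref{eq:width}).
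\begin{enumerate}
\item[(a)] If all non-output layers have width at least $w_1(L)$, then
\[
\Phi/3200\le\Mis\le\Capa\le6\Phi .
\]
\item[(b)] If all non-output layers have width at least $w_2(L)$, then $\Mis\ge c\,\Phi/\log^3L$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bound at Logarithmic Widths]\label{thm:narrow}
Suppose an architecture satisfies eq.~(\ref{eq:width}), has merge number $k$, and all its identity edges are residual. If all non-output layers have width at least $Ck\log L$, then for every $q\ge2$,
\[
c\,\Phi/k\le\Mis\le\Capa\le6\Phi .
\]
\end{theorem}

The proofs are in Sections~\ref{sec:pupper}, \ref{sec:pwide} and~\ref{sec:pnarrow}. For a chain, $\mu_v$ is the least width before $v$, so $q=2$ gives eq.~(\ref{eq:chain}).

\begin{remark}
Copying values forward does not attain the minimum cuts. Consider the following graph of Zosin and Khuller \cite{ZK}, with all widths equal to $n$. Let $R=r^2+r$. The input layers are the $r$-subsets of $\{1,\ldots,R\}$. The hidden layers are the $(r+1)$-subsets, and each reads its $r$-subsets. Output layer $s\in\{1,\ldots,R\}$ reads the hidden layers that contain $s$. Every output layer has minimum cut $\mu=n\binom{R-1}{r}$.

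Suppose each hidden neuron copies one input neuron. On average over $s$, only $\mu/(r+1)$ of the neurons read by $s$ copy from a set that omits $s$. The input layers containing $s$ have just $\mu/r$ neurons in total. Hence an average output layer sees at most $2\mu/r$ distinct input neurons.
\end{remark}

\subsection{Capacity of ResNet and DenseNet}

Consider a chain of $T$ bottleneck blocks, with widths $n,r,n,r,\ldots,n$ and $r\le n$, followed by one output neuron. Its residual version adds an identity edge across each block. The two networks have the same parameters.

\begin{corollary}[Capacity of ResNet]\label{cor:res}
If $r\ge C\log(2Tn)$, then
\[
\Capa_{\mathrm{chain}}\asymp(n^2r+Tnr^2)\log q,
\qquad
\Capa_{\mathrm{residual}}\asymp Tn^2r\log q .
\]
The identity edges multiply the capacity by a factor of order $\min\{T,n/r\}$.
\end{corollary}

Indeed, both networks have $k=1$. In the chain, every cut after the first hidden layer equals $r$, so $\Phi/\log q=n^2r+(2T-1)nr^2+nr$. In the residual network, the first layer of each block has cut $n$ and the second has cut $r$, so $\Phi/\log q=T(n^2r+nr^2)+n^2$.

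In a DenseNet block with input width $n_0$, each layer reads all earlier layers, so every $\mu_v$ equals $n_0$. Under the width conditions of Theorem~\ref{thm:narrow}, its capacity has order $n_0W\log q$, where $W=\sum_vn_vm_v$ is the number of weights.

\subsection{Bounds for Online and Private Learning}

For a finite class of binary functions, two further quantities are known to lie between bounds given by $\Mis$ and $\Capa$. The optimal expected regret over $N\ge\Mis$ rounds of agnostic online learning is $\Omega(\sqrt{N\,\Mis})$ and $O(\sqrt{N\,\Capa})$ \cite{BPS}. With the accuracy, confidence and privacy parameters fixed at small constants, the sample complexity of PAC learning under pure differential privacy is $\Omega(\Mis)$ \cite{FX} and $O(\Capa)$ \cite{KLNRS}. Our theorems close both gaps.

\begin{corollary}[Learning Bounds]
Suppose an architecture has one output neuron and satisfies the hypotheses of Theorem~\ref{thm:wide}(a), or those of Theorem~\ref{thm:narrow} with bounded $k$. Then its Littlestone dimension and its pure private sample complexity are $\Theta(\Phi)$. Its optimal regret over $N\ge6\Phi$ rounds is $\Theta(\sqrt{N\Phi})$.
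\end{corollary}

\subsection{Practical Implications}

If there are $n_{\rm in}$ input neurons, then $\Phi\le n_{\rm in}W\log q$, with equality exactly when every $\mu_v$ equals $n_{\rm in}$. An identity connection has no term of its own in eq.~(\ref{eq:phi}). It acts only by enlarging the cuts of later layers, so it matters most when it bypasses a narrow layer that many weights follow. As in \cite{BV}, these statements concern real weights of unrestricted precision.

\section{Proofs}\label{sec:proofs}

We first prove the upper bound. We then reduce the lower bounds to the problem of delivering information to all layers. Finally, we solve that problem in the two regimes.

\subsection{Proof of the Upper Bound}\label{sec:pupper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Order the layers topologically, and fix the functions computed by all layers before a non-input layer $v$. Let $Z$ be a minimum cut for $v$. Call a layer \emph{screened} if every path to it from an input layer meets $Z$. A screened layer either lies in $Z$, or is a non-input layer whose parents are all screened. By induction, its value is determined by $(h_u)_{u\in Z}$. Hence $z=(h_u)_{u\in P(v)}$ ranges over a fixed set of at most $q^{\mu_v}$ vectors.

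A neuron of $v$ applies its activation to $\langle a,z\rangle+b+\zeta$. The identity term $\zeta\in\{0,\ldots,q-1\}$ is already a fixed function of the input. The function of the neuron is therefore determined by which of the inequalities
\[
\langle a,z\rangle+b\ge j,\qquad j\in\{2-q,\ldots,q-1\},
\]
hold at each possible $z$. These are at most $(2q-2)q^{\mu_v}$ half-spaces in the parameters $(a,b)\in\mathbb R^{m_v+1}$. By Lemma~\ref{lem:cells}, the neuron has at most $q^{(\mu_v+2)(m_v+1)}$ possible functions. Multiplying over all neurons bounds $\Capa$. The other two inequalities follow from Lemma~\ref{lem:halving} and from $m_v,\mu_v\ge1$.
\end{proof}

\subsection{From Delivered Information to Mistakes}

For each non-output layer, put $p_v=\lfloor n_v/4\rfloor$. Eq.~(\ref{eq:width}) gives $p_v\ge n_v/5$. Call the first $p_v$ neurons of $v$ its \emph{payload}. Identity edges between non-output layers map payloads to payloads, so the payloads form a smaller network on the non-output layers.

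A \emph{code} is a choice of weights and biases for this smaller network. In a \emph{switched code}, the weights are fixed, but the biases may depend on a \emph{target} $s$, which is any non-input layer. In both cases, let $z_s$ be the joint payload of $P(s)$ under the biases for $s$. Let $K_s$ be the number of values that $z_s$ takes as the input payloads vary.

\begin{lemma}\label{lem:store}
Assume eq.~(\ref{eq:width}). For every code,
\[
\Mis\ge\frac1{50}\sum_{s\text{ non-input}}n_sm_s\log K_s .
\]
The same holds for switched codes if all non-output widths are at least $10L$.
\end{lemma}

\begin{proof}
Any neuron can implement any linear threshold function of its dense parents. The domain is finite, so we may assume that the defining affine form never vanishes on it. A large multiple of this form overrides the identity term and saturates the activation. We regard the two saturated values as Boolean values.

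(1) \emph{Groups and addresses.} In each non-output layer, reserve three more groups of $p_v$ neurons, called \emph{control}, \emph{pointer} and \emph{memory} neurons. In an output layer, all neurons are memory neurons. Number each group from zero. An \emph{address} is a tuple $\alpha=(s,j,u,i)$, where $s$ is a target, $j$ is a memory neuron of $s$, $u\in P(s)$, and $i$ is a pointer neuron of $u$. At least $n_sm_s/25$ addresses have target $s$.

We use only inputs specified by an address and by arbitrary input payloads. The remaining input neurons are given the values described below, or zero if none is described.

(2) \emph{Control.} The control group of $v$ holds the binary names of $s$ and $u$, and the lowest $\lceil\log n_v^*\rceil$ bits of $j$ and of $i$. A hidden layer copies these bits from any dense parent. This is possible because $n^*$ does not increase along edges. One more control neuron is called the \emph{collector}. In total this takes at most $2\log(Ln_v^*)+5\le n_v/10$ neurons.

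For a switched code, the control group also holds a one-hot encoding of $s$, in at most $L\le n_v/10$ neurons. The payload neurons read it to obtain their biases. Apart from this, they read only payloads, with the weights of the code.

(3) \emph{Pointers.} Pointer $i'$ of layer $u'$ fires exactly when $(u',i')=(u,i)$. In a hidden layer, this is a conjunction of literals in the control bits of a dense parent. The low bits suffice, because $u=u'$ implies $i<n_{u'}$.

(4) \emph{Memory.} Let $\ell_s(z_s)$ be the integer whose base-$q$ digits are the entries of $z_s$. This map is linear and injective. Choose a half-integer $\tau_\alpha$ for every address. Memory neuron $j'$ of a non-input layer $s'$ fires when
\[
\ell_{s'}(\text{payload of }P(s'))-\sum_{u'\in P(s'),\,i'}\tau_{(s',j',u',i')}\,\mathrm{pointer}_{u',i'}-\Lambda\,\mathrm{mismatch}_{s',j'}>0 .
\]
Here $\mathrm{mismatch}_{s',j'}$ counts the control bits of one dense parent on which $(s,j)$ and $(s',j')$ disagree. It is an affine function of those bits. For large $\Lambda$, only memory neuron $(s,j)$ can pass this test, and it passes exactly when $\ell_s(z_s)>\tau_\alpha$.

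(5) \emph{Read-out.} The collector of a hidden layer is the OR of all memory neurons and collectors in its dense parents. The first neuron of each output layer also receives these signals from its dense parents, with overriding positive weights. Every non-output layer has a dense path to an output layer. Hence the network outputs zero if $\ell_s(z_s)<\tau_\alpha$, and otherwise outputs a nonzero vector that depends only on $\alpha$.

(6) \emph{The adversary.} On inputs with address $\alpha$, the label is a threshold function on $K_s$ ordered values. It depends on $\tau_\alpha$ and on no other threshold. By binary search, an adversary forces $\lfloor\log(K_s+1)\rfloor\ge\frac12\log K_s$ mistakes while staying consistent with some $\tau_\alpha$. Doing this for each address in turn proves the lemma.
\end{proof}

\subsection{Families of Induced Matchings}

An \emph{$(L,w,\rho)$-family} consists of matchings $M_1,\ldots,M_L$ on a common set of $w$ points, with two properties. The set $R_s$ of points covered by $M_s$ has size at least $\rho w$. For $s'\ne s$, no edge of $M_{s'}$ has both ends in $R_s$. The following constructions are known (Section~\ref{sec:related}), and we include the short proofs.

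\begin{lemma}[cf.\ \cite{FLN,Behrend,DGY}]\label{lem:rs}
For each $L\ge2$ there are $(L,w,\rho)$-families with $w\ge2L$ and
\begin{enumerate}
\item[(a)] $w=L^{O(\log\log L)}$ and $\rho=1/4$;
\item[(b)] $w=L^{3+o(1)}$ and $\rho\ge c/\log^3L$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, the points form a left copy and a right copy of a group $\Gamma$.

(a) Let $d=2\lceil\log L\rceil$. A random word in $\{1,\ldots,8\}^d$ agrees with a given word in at least $d/2$ places with probability at most $2^d8^{-d/2}\le1/L$. So we can greedily pick $L$ words with pairwise agreement at most $d/2$. Their one-hot encodings $a_s\in\{0,1\}^{8d}$ satisfy $\langle a_s,a_s\rangle=d$ and $0\le\langle a_s,a_{s'}\rangle\le d/2$ for $s\ne s'$.

Take $\Gamma=\mathbb Z_{2d}^{8d}$, and let $\phi_s(g)=\langle a_s,g\rangle\bmod 2d$. The matching $M_s$ joins each left point $g$ with $\phi_s(g)\in[0,d/2)$ to the right point $g+a_s$. It covers a quarter of the $w=2(2d)^{8d}$ points, and its right ends have $\phi_s\in[d,3d/2)$. If an edge of $M_{s'}$ has its left end in $R_s$, then its right end has $\phi_s\in[0,d)$, and so is not in $R_s$.

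(b) Let $r\ge4$ be the least integer with $r^{r-3}\ge L$. By the pigeonhole principle, there are $L$ distinct vectors $a_s\in\{1,\ldots,r\}^r$ with the same squared norm $\nu\le r^3$. They satisfy $0<\langle a_s,a_{s'}\rangle<\nu$ for $s\ne s'$.

Take $\Gamma=\mathbb Z_{r^3}^r$. The matching $M_s$ joins each left point $g$ with $\langle a_s,g\rangle\equiv0$ to the right point $g+a_s$. It covers at least a fraction $r^{-3}$ of the points, and its right ends have $\langle a_s,\cdot\rangle\equiv\nu$. An edge of $M_{s'}$ with left end in $R_s$ has $\langle a_s,\cdot\rangle\equiv\langle a_s,a_{s'}\rangle\not\equiv\nu$ at its right end. Finally, $w=2r^{3r}=L^{3+o(1)}$ and $r=O(\log L)$.
\end{proof}

\subsection{Lower Bound for Arbitrary Wirings}\label{sec:pwide}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Take a family from Lemma~\ref{lem:rs}, and give each target $s$ its own matching $M_s$. Suppose all non-output widths are at least $8w$. We construct a switched code with
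\begin{equation}\label{eq:goal}
\log K_s\ge\frac{\rho\mu_s}{16}\log q\qquad\text{for every target }s .
\end{equation}
Since $8w\ge10L$, Lemma~\ref{lem:store} then gives $\Mis\ge\rho\Phi/800$. Together with Theorem~\ref{thm:upper}, this proves both parts.

(1) \emph{Routes.} Divide the payload of $v$ into $\beta_v=\lfloor n_v/(8w)\rfloor\ge n_v/(16w)$ consecutive \emph{bundles} of $2w$ neurons, and ignore the rest. Name the neurons of a bundle $B$ as $(B,e,g)$, where $e\in\{0,1\}$ and $g$ is a point of the family. Form a graph on the bundles. A dense edge joins all pairs of bundles of its two layers. An identity edge joins the bundles in the same position.

Fix a target $s$. With vertex capacities $\beta_v$, the layer graph has a flow of value at least $\mu_s/(16w)$ from the input layers to $P(s)$. Spread the flow of each edge evenly over the corresponding bundle edges. Flow is conserved at every bundle, and each bundle carries at most one unit. By integrality, there are at least $\mu_s/(16w)$ vertex-disjoint paths from input bundles to bundles of $P(s)$. Call them the \emph{$s$-paths}.

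(2) \emph{Colours.} Each bundle has at most one identity parent. We can therefore choose colours $e_s(B)\in\{0,1\}$, in topological order, so that the two ends of an identity edge have the same colour exactly when an $s$-path uses that edge.

(3) \emph{Weights.} For every target $s$, every dense step $B'\to B$ of an $s$-path, and every ordered pair $(g',g)$ matched in $M_s$, set the weight from $(B',e_s(B'),g')$ to $(B,e_s(B),g)$ equal to one. All other dense weights are zero. This single set of weights serves all targets.

(4) \emph{Biases.} Call $(B,e,g)$ \emph{live for $s$} if $B$ lies on an $s$-path, $e=e_s(B)$, and $g\in R_s$. Under target $s$, live neurons have bias zero. All other hidden payload neurons have a bias so negative that they output zero. We set the input payload neurons that are not live to zero.

(5) \emph{No interference.} Let $(B,e,g)$ be a hidden neuron that is live for $s$. Suppose it has a nonzero dense weight from a live neuron $(B',e',g')$. That weight was set for some target $s'$ with $\{g',g\}\in M_{s'}$. Both $g$ and $g'$ lie in $R_s$, so $s'=s$. Thus $B'$ precedes $B$ on its $s$-path, and $g'$ is the partner of $g$ in $M_s$. By step (2), the identity parent of $(B,e,g)$ is live exactly when the $s$-path enters $B$ through the identity edge.

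The neuron therefore receives exactly one live signal, with weight one, from the preceding bundle. It copies this signal, because $\sigma_q$ fixes $0,\ldots,q-1$. So each $s$-path carries $|R_s|\ge\rho w$ freely chosen input symbols to its last bundle, up to a permutation. The paths are disjoint, and eq.~(\ref{eq:goal}) follows.
\end{proof}

\subsection{Lower Bound at Logarithmic Widths}\label{sec:pnarrow}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
We construct a random code, without switching. For non-output layers $v$, put
\[
G=36000k,\qquad N_v=\frac{p_v}{200G}\ge\frac{n_v}{1000G},\qquad
J=\max\{1,\lfloor\log(2q/3)\rfloor\}\ge\frac{\log q}{3}.
\]
Choose the constant in the theorem so that $n_v\ge40000G\log L$. Then $N_v\ge8\log(2L)$.

(1) \emph{Essential parents.} For a hidden layer $v$, define a set $Q(v)$ of at most $k$ parents. If $v$ has an identity parent, let $Q(v)=\{\iota(v)\}$. Otherwise, if some parent dominates $v$, let $Q(v)$ consist of one such parent. In the remaining case, let $Q(v)=P(v)$.

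Every path from an input layer to $v$ contains a member of $Q(v)$. Working backwards, it contains as a subsequence a \emph{$Q$-path}, that is, a path from an input layer using only edges $u\to v'$ with $u\in Q(v')$. Hence a set that meets all $Q$-paths to $P(s)$ is a cut for $s$.

(2) \emph{The code.} If $v$ has an identity parent, its payload copies that of the parent. Otherwise, each payload neuron of $v$ has independent random parameters $(a,b)$. Its weight from each payload neuron of $u\in Q(v)$ is Gaussian with mean zero and variance $G^2/(kp_u)$. Its other weights are zero. Its bias is uniform on $[-11Gq,11Gq]$.

Run the code on two independent uniform input payloads $X$ and $X'$. Define the \emph{level} $\lambda_v$ as the largest $\lambda\in\{1,\ldots,J\}$ such that at least $N_v/20$ payload neurons of $v$ differ by at least $2^{\lambda-1}$ between the two runs. Put $\lambda_v=0$ if there is no such $\lambda$. Let $\lambda_v^*=\max_{u\in Q(v)}\lambda_u$ for hidden layers, and $\lambda_v^*=J$ for input layers. The \emph{drop} at $v$ is $D_v=\max\{0,\lambda_v^*-\lambda_v\}$. Copying layers have $D_v=0$.

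We reveal the randomness layer by layer in topological order. In steps (3) and (4), we condition on everything revealed before $v$.

(3) \emph{One neuron.} Consider a random neuron of $v$, and let $z$ and $z'$ be the payloads of $Q(v)$ in the two runs. Call the neuron \emph{sensitive} if
\[
|\langle a,z\rangle|\le10Gq\qquad\text{and}\qquad t:=\langle a,z\rangle+b\in[q/3,2q/3).
\]
The variance of $\langle a,z\rangle$ is at most $G^2q^2$, so the first event has probability at least $0.99$. For each such $a$, the second event has probability $1/(66G)$. Thus the neuron is sensitive with probability at least $3/(200G)$. Conditionally on sensitivity, $t$ is uniform on its interval and independent of $a$. Moreover, $a$ is then a Gaussian vector conditioned on a symmetric event of probability at least $0.99$.

Let $1\le\lambda\le\lambda_v^*$. Say that the neuron \emph{fails} if its two values differ by less than $r=2^{\lambda-1}$. We claim that
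\begin{equation}\label{eq:fail}
\Pr\{\text{fail}\mid\text{sensitive}\}\le\tfrac23\,2^{\lambda-\lambda_v^*}.
\end{equation}
Some $u\in Q(v)$ has level $\lambda_v^*$. Before conditioning on sensitivity, the centred Gaussian $\Delta=\langle a,z'-z\rangle$ therefore has variance at least
\[
\frac{G^2}{kp_u}\cdot\frac{N_u}{20}\cdot4^{\lambda_v^*-1}=9\cdot4^{\lambda_v^*-1}.
\]
Since $\sqrt{2/\pi}<0.99$, the bound on the Gaussian density gives
\[
\Pr\{|\Delta|<r\mid\text{sensitive}\}\le\tfrac13\,2^{\lambda-\lambda_v^*}.
\]
If $q\ge3$, then $r\le q/3$, so $r\le\lfloor t\rfloor\le q-1-r$. The neuron cannot fail when $|\Delta|\ge r$, which proves eq.~(\ref{eq:fail}). If $q=2$, then $\lambda=\lambda_v^*=r=1$. The value flips whenever $|\Delta|\ge1$ and $\Delta$ has the appropriate sign. By symmetry, this has conditional probability at least $1/3$, which again proves eq.~(\ref{eq:fail}).

In an input layer, we call every payload neuron sensitive. It fails with probability at most $(2r-1)/q$, so eq.~(\ref{eq:fail}) holds there too.

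(4) \emph{One layer.} Let $\mathcal E_v$ be the event that $v$ has at least $N_v$ sensitive neurons. For a copying layer, let $\mathcal E_v$ be the sure event. The Chernoff bound gives $\Pr(\mathcal E_v^c)\le e^{-2N_v/3}\le1/(2L)$. Hence $\mathcal E=\bigcap_v\mathcal E_v$ has probability at least $1/2$. This event does not depend on $X'$.

For a non-copying layer, condition on the set of sensitive neurons, and suppose its size is $N\ge N_v$. These neurons remain independent. Let $1\le D\le\lambda_v^*$, and take $\lambda=\lambda_v^*-D+1$. If $D_v\ge D$, then more than $0.95N$ of them fail. By eq.~(\ref{eq:fail}), this has probability at most
\[
\binom{N}{\lfloor N/20\rfloor}\Big(\tfrac23\,2^{1-D}\Big)^{0.95N}
\le2^{N(0.29-0.55-0.95(D-1))}\le2^{-DN_v/4}.
\]
Consequently, for every non-output layer,
\[
\E\big[\mathbf 1_{\mathcal E_v}2^{D_vN_v/8}\,\big|\,\text{earlier layers}\big]\le1+\sum_{D\ge1}2^{-DN_v/8}\le1+\frac1L .
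\]
Iterating over the layers gives
\begin{equation}\label{eq:mgf}
\E\big[\mathbf 1_{\mathcal E}\,2^{\sum_vD_vN_v/8}\big]\le e .
\end{equation}

(5) \emph{A collision produces $J$ cuts.} Suppose $z_s(X)=z_s(X')$. Then all layers of $P(s)$ have level zero. For $1\le\lambda\le J$, let
\[
Z_\lambda=\{v:\lambda_v<\lambda\le\lambda_v^*\}.
\]
On any $Q$-path to $P(s)$, the first layer of level less than $\lambda$ belongs to $Z_\lambda$. By step (1), $Z_\lambda$ is a cut for $s$. A layer $v$ belongs to exactly $D_v$ of these sets, so $\sum_vn_vD_v\ge J\mu_s$. Eq.~(\ref{eq:mgf}) and Markov's inequality now give
\begin{equation}\label{eq:coll}
\Pr\{\mathcal E\text{ and }z_s(X)=z_s(X')\}\le e\,2^{-\kappa_s},
\qquad\kappa_s=\frac{J\mu_s}{8000G}\ge5 .
\end{equation}

(6) \emph{Counting values.} Let $\gamma_s$ be the probability that $z_s(X')=z_s(X)$, given the code and $X$. For a fixed code, $\E_X\log(1/\gamma_s)$ is the entropy of $z_s(X)$, which is at most $\log K_s$. Since $\mathcal E$ does not depend on $X'$, eq.~(\ref{eq:coll}) gives $\E[\gamma_s\mid\mathcal E]\le2e\,2^{-\kappa_s}$. By Jensen's inequality,
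\[
\E\log K_s\ge\Pr(\mathcal E)\,\E[\log(1/\gamma_s)\mid\mathcal E]
\ge\frac{\kappa_s-\log(2e)}2\ge\frac{\kappa_s}4\ge\frac{c\,\mu_s\log q}{k}.
\]
By linearity of expectation, some code satisfies $\sum_sn_sm_s\log K_s\ge c\,\Phi/k$. Lemma~\ref{lem:store} and Theorem~\ref{thm:upper} complete the proof.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

We have extended the capacity formula from chains of threshold layers to general layer graphs with $q$-level activations. The narrowest preceding layer is replaced by a minimum cut. The constants are absolute for all wirings of wide layers, and for wirings with bounded merges at logarithmic widths. The formula also determines the complexity of online and pure private learning.

One regime remains open. When the merge number is unbounded and the layers are narrower than $w_1(L)$, we do not know whether the formula holds with an absolute constant. Smaller families of induced matchings would lower $w_1(L)$ directly, but logarithmic widths would need another method. We also do not determine the leading constant, and we do not treat weight sharing.

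\begin{thebibliography}{99}\small

\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung. Network information flow. \emph{IEEE Trans. Inform. Theory}, 2000.

\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In \emph{STOC}, 2012.

\bibitem{ADT} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse. Wireless network information flow: A deterministic approach. \emph{IEEE Trans. Inform. Theory}, 2011.

\bibitem{BV} P.~Baldi and R.~Vershynin. The capacity of feedforward neural networks. \emph{Neural Networks}, 2019. arXiv:1901.00434.

\bibitem{BH} E.~B. Baum and D.~Haussler. What size net gives valid generalization? \emph{Neural Computation}, 1989.

\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 1946.

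\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem{BLM} Y.~Birk, N.~Linial, and R.~Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. \emph{IEEE Trans. Inform. Theory}, 1993.

\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. \emph{IEEE Trans. Inform. Theory}, 2008.

\bibitem{Cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic Computers}, 1965.

\bibitem{DMM} A.~Daniely, I.~Mehalel, and E.~Mossel. Online learning of neural networks. arXiv preprint, 2025.

\bibitem{DGY} Z.~Dvir, P.~Gopalan, and S.~Yekhanin. Matching vector codes. \emph{SIAM J. Comput.}, 2011.

\bibitem{FX} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Comput.}, 2015.

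\bibitem{FLN} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky. Monotonicity testing over general poset domains. In \emph{STOC}, 2002.

\bibitem{GKK} A.~Goel, M.~Kapralov, and S.~Khanna. On the communication and streaming complexity of maximum bipartite matching. In \emph{SODA}, 2012.

\bibitem{HLT} F.~He, T.~Liu, and D.~Tao. Why ResNet works? Residuals generalize. arXiv:1904.01367, 2019.

\bibitem{ResNet} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Deep residual learning for image recognition. In \emph{CVPR}, 2016.

\bibitem{DenseNet} G.~Huang, Z.~Liu, L.~van der Maaten, and K.~Q. Weinberger. Densely connected convolutional networks. In \emph{CVPR}, 2017.

\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.

\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.

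\bibitem{MT} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, MIT Press, 1994.

\bibitem{Muroga} S.~Muroga. Lower bounds of the number of threshold functions and a maximum weight. \emph{IEEE Trans. Electronic Computers}, 1965.

\bibitem{Poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{NIPS}, 2016.

\bibitem{UNet} O.~Ronneberger, P.~Fischer, and T.~Brox. U-Net: Convolutional networks for biomedical image segmentation. In \emph{MICCAI}, 2015.

\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, 1978.

\bibitem{V} R.~Vershynin. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.

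\bibitem{ResNeXt} S.~Xie, R.~Girshick, P.~Doll\'ar, Z.~Tu, and K.~He. Aggregated residual transformations for deep neural networks. In \emph{CVPR}, 2017.

\bibitem{ZK} L.~Zosin and S.~Khuller. On directed Steiner trees. In \emph{SODA}, 2002.

\bibitem{Zuev} Yu.~A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. \emph{Soviet Math. Dokl.}, 1989.

\end{thebibliography}
\end{document}
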